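\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Wp}{W_{\C}^{+}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\av}[1]{\langle c\rangle_{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp contraction bounds for complex Hilbert metrics, with application to entropy rate of hidden Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Marcus and Peres proved that sufficiently small complex perturbations of a strictly positive matrix contract a complex Hilbert metric near the open simplex. In every dimension at least $4$, we find the exact worst-case Lipschitz constant of strictly positive matrices with Birkhoff coefficient $\tau$ on sectors of opening at most $\pi/2$. The same formula is exact for classes of complex matrices with entries in a second sector, if the two openings add up to at most $\pi/2$. For relative perturbations of size $\delta$ in the vector and $r$ in the matrix, the worst-case threshold for contraction is $\delta+r\sim\frac{3\sqrt3}{4}\sqrt{1-\tau}$ as $\tau\to1$. Strictly positive matrices contract a variant of the metric by exactly $\tau$ on the whole sector of opening $\pi/2$. Using this variant, we extend the entropy rate of a finite hidden Markov process holomorphically to all complex matrices $\Delta$ with row sums $1$, $\Re\Delta>0$ and $|\Im\Delta|<\frac12(1-\tau(\Re\Delta))\Re\Delta$ entrywise. In general the constant $\frac12$ cannot be increased.
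\end{abstract}

Birkhoff's theorem~\cite{Bi} gives the exact factor $\tau=\tau(T)<1$ by which a strictly positive matrix $T$ contracts the Hilbert metric. Han, Marcus and Peres~\cite{HMP} extended this metric to a metric $d_H$ on complex vectors. Their main result, Theorem~1.3, says that for some $r,\delta>0$, every complex matrix within $r$ of $T$ contracts $d_H$ on a $\delta$-neighbourhood of the open simplex. It gives no values for $r$, $\delta$ or the contraction factor. For $T$ itself, Han and Han~\cite{HH} extracted from the proof the factor $\tau+C\delta$, with $C$ unspecified. This note has three aims.

The first is to put that theorem in sharp form. In Section~\ref{s1} we give a complex counterpart of Birkhoff's formula (Theorem~\ref{main}). It bounds the Lipschitz constant on a sector for a class of complex matrices, and in each dimension at least $4$ it is the exact worst case over the class. We then show that relative perturbations with $\delta+r\le\frac17\sqrt{1-\tau}$ always give a contraction, and that the best constant in this condition tends to $3\sqrt3/4$ as $\tau\to1$ (Theorem~\ref{root}).

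These results show that a positive matrix can expand $d_H$. Our second aim, in Section~\ref{s2}, is to remove this defect by a change of metric. Rugh~\cite{Ru}, Dubois~\cite{Du} and Dubois and Rugh~\cite{DR} proved very general contraction theorems for other complex Hilbert metrics. For a positive matrix with $\tau=\tanh(D/4)$, the factor given in~\cite{DR} is $\tanh(9D/4)$. For our metric, on the same domain, it is $\tanh(D/4)$, and complex perturbations of relative size of order $1-\tau$ are allowed. Remark~\ref{compare} has the details. We also lower $9$ to $6$ in the spectral gap bound of~\cite{DR} for matrices.

Finally, Section~\ref{s3} returns to the application in~\cite{HMP}, where a domain of analyticity for entropy rate is sought by searching for parameters that satisfy three conditions. We give a domain in closed form, for all finite alphabets and around all strictly positive transition matrices. We prove that its defining constant cannot be increased for three-state chains.

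Numbered results in~\cite{Du,DR,HMP} are cited from the arXiv versions.

\section{Contraction Coefficient for the Complex Hilbert Metric}
\label{s1}

We first fix notation. Vectors are rows, and a matrix $T$ induces the map $f_T(w)=wT/\sum_j(wT)_j$. For a strictly positive, possibly rectangular, matrix $T$, the Birkhoff coefficient is
$$
\tau(T)=\frac{1-\sqrt{\phi(T)}}{1+\sqrt{\phi(T)}},\qquad
\phi(T)=\min_{m,n,i,j}\frac{T_{mi}T_{nj}}{T_{mj}T_{ni}}.
$$
If $\tau(T)\le\tau<1$, then any two columns $i,j$ satisfy, after one of them is multiplied by a positive constant,
\begin{equation}\label{cols}
k\le T_{mi}/T_{mj}\le 1/k\quad\text{for all }m,\qquad\text{where } k=\frac{1-\tau}{1+\tau}.
\end{equation}

Let $W_\C=\{w\in\C^B:\sum_iw_i=1\}$, and let $W^\circ$ be the set of its strictly positive vectors. For $0<\theta\le\pi/2$, define the \emph{sector}
$$
S(\theta)=\{w\in W_\C: w_i\ne0,\ |\arg(w_i/w_j)|<\theta\text{ for all }i,j\}.
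$$
As in~\cite{HH}, write $\Wp=S(\pi/2)$. The complex Hilbert metric on $\Wp$ is
$$
d_H(x,y)=\max_{i,j}\left|\log\frac{x_i/x_j}{y_i/y_j}\right|,
$$
with the principal logarithm. Only ratios of coordinates matter here, so we freely multiply vectors by non-zero scalars. The neighbourhoods used in~\cite{HMP} are
$$
W_\C^\circ(\delta)=\{w\in W_\C:\text{ for some }u\in W^\circ,\ |w_i-u_i|\le\delta u_i\text{ for all }i\}.
$$
We have $W_\C^\circ(\delta)\subset S(\theta)$ if $\theta>2\arcsin\delta$. As in~\cite{HMP}, a contraction on a set is a map with Lipschitz constant less than $1$ there.

For complex vectors $c,u$, put
$$
\diam c=\max_{m,n}|c_m-c_n|,\qquad \av{u}=\frac{\sum_mu_mc_m}{\sum_mu_m}.
$$
We use the interpolation of~\cite{HMP}. Scale $x,y\in\Wp$ so that their coordinates have arguments in a common interval $I\subset(-\pi/4,\pi/4)$. Let $c_m=\log x_m-\log y_m$ and $w_m(t)=y_me^{tc_m}$ for $0\le t\le1$. Then $\diam c=d_H(x,y)$, the arguments of $w(t)$ stay in $I$, and
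\begin{equation}\label{deriv}
\frac{d}{dt}\log\frac{\sum_mw_m\alpha_m}{\sum_mw_m\beta_m}=\av{u}-\av{v},
\qquad u_m=w_m\alpha_m,\quad v_m=w_m\beta_m,
\end{equation}
for any fixed $\alpha,\beta$ for which the sums are non-zero. So we must compare two averages with complex weights.

For $0\le\psi\le\theta$, define
\begin{equation}\label{G}
G(\theta,\psi)=\frac{\sin\psi+2\sin s\,\cos\big((\chi-\pi/3)_+\big)}{\sin\theta},
\qquad s=\frac{\theta-\psi}2,\quad \chi=\frac{\theta+\psi}2,
\end{equation}
where $x_+=\max(x,0)$. By concavity of the sine, the maximum over $\psi$ is attained at $\psi=\theta/3$. It equals
\begin{equation}\label{gamma}
\gamma(\theta)=\frac{3\sin(\theta/3)}{\sin\theta}=\frac1{1-\frac43\sin^2(\theta/3)}=1+\frac4{27}\theta^2+O(\theta^4).
\end{equation}
Let $\Sigma(\theta)=\{\lambda e^{\ii\varphi}:\lambda\ge0,\ |\varphi|\le\theta/2\}$.

\begin{lem}\label{four}
Let $0<\theta\le\pi/2$, and let $u,v$ be non-zero vectors with coordinates in $\Sigma(\theta)$. Put $U=\sum u_m$, $V=\sum v_m$ and $\psi=|\arg(U/V)|$. Then for every $c$,
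$$
|\av{u}-\av{v}|\le G(\theta,\psi)\diam c.
$$
For each $\psi\in[0,\theta]$, equality holds, with $U/V=e^{\ii\psi}$ and $\diam c=1$, for
\begin{gather*}
u=(e^{\ii\theta/2}\sin\chi,\ e^{-\ii\theta/2}\sin s,\ 0,\ 0),\qquad
v=(0,\ 0,\ e^{\ii\theta/2}\sin s,\ e^{-\ii\theta/2}\sin\chi),\\
c=(1,\ e^{\ii\chi_0},\ 1-e^{-\ii\chi_0},\ 0),\qquad \chi_0=\min(\chi,\pi/3).
\end{gather*}
\end{lem}

\begin{proof}
We may assume $\diam c\le1$ and $\arg U\ge\arg V$. Write $\arg U=\theta/2-a$ and $\arg V=-\theta/2+b$. Then $a,b\ge0$, and $a=s+t$, $b=s-t$ for some real $t$.

Split each $u_m$ and $v_m$ into non-negative multiples of $e^{\ii\theta/2}$ and $e^{-\ii\theta/2}$, and average $c$ with each of the four resulting non-negative weight vectors. (If one of them vanishes, use $c_1$ as the average.) This gives points $z_1,\dots,z_4$ in the convex hull of the $c_m$, hence at mutual distances at most $1$, with
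$$
\av{u}=pz_1+(1-p)z_2,\qquad \av{v}=qz_3+(1-q)z_4.
$$
The law of sines gives the first two of the following formulas, and the third follows from them:
$$
1-p=\frac{\sin a}{\sin\theta}e^{-\ii(\theta-a)},\qquad
q=\frac{\sin b}{\sin\theta}e^{\ii(\theta-b)},\qquad
p-q=\frac{\sin\psi}{\sin\theta}e^{2\ii t}.
$$
Put $Z_1=z_1-z_3$, $Z=z_1-z_4$ and $Z_2=z_2-z_4$. Then $\av{u}-\av{v}=qZ_1+(p-q)Z+(1-p)Z_2$. This equals $e^{\ii t}L/\sin\theta$, where
\begin{equation}\label{L}
L=e^{\ii\chi}Z_1\sin b+e^{\ii t}Z\sin\psi+e^{-\ii\chi}Z_2\sin a.
\end{equation}
Since $\sin a+\sin b\le2\sin s$, the triangle inequality settles the case $\chi\le\pi/3$.

Now let $\chi=\pi/3+\eta$ with $0<\eta\le\pi/6$, and let $\omega=e^{\ii\pi/3}$. We have $e^{\ii\chi}=\lambda\omega+\mu\omega^2$, where $\mu=\frac2{\sqrt3}\sin\eta$ and $\lambda=\cos\eta-\mu/2$ are positive. In~(\ref{L}) substitute
$$
e^{\ii\chi}Z_1=\lambda\omega Z_1+\mu\omega^2(Z_1-Z)+\mu\omega^2Z,
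$$
and the same expansion of $e^{-\ii\chi}Z_2$ with $\bar\omega$ in place of $\omega$. Both $Z_1-Z=z_4-z_3$ and $Z_2-Z=z_2-z_1$ have modulus at most $1$. Hence $|L|\le2(\lambda+\mu)\sin s+|E|$, where
\begin{align*}
E&=e^{\ii t}\sin\psi+\mu(\omega^2\sin b+\bar\omega^2\sin a)\\
&=(\sin\psi-\mu\sin s)\cos t+\ii(\sin\psi-\sqrt3\mu\cos s)\sin t.
\end{align*}
Since $2\eta\le\psi\le\pi/2$, we have $\sin\psi\ge\sin2\eta\ge\mu$. Also $\sin s\le\sqrt3\cos s$ and $\sin s+\sqrt3\cos s\le2$. These three facts give
$$
|\sin\psi-\sqrt3\mu\cos s|\le\sin\psi-\mu\sin s.
$$
Thus $|E|\le\sin\psi-\mu\sin s$, and $|L|\le\sin\psi+2\sin s\cos\eta$, as required.

For the displayed vectors, $U=\bar V=e^{\ii\psi/2}\sin\theta$, so $t=0$, and we can take $z_m=c_m$. The distances between the $c_m$ are $1$, $2\sin(\chi_0/2)$ and $2\cos\chi_0-1$, so $\diam c=1$. Finally, (\ref{L}) gives $L=\sin\psi+2\sin s\cos(\chi-\chi_0)$.
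\end{proof}

The next lemma improves on the bound $\gamma(\theta)\diam c$ when the moduli of the two weight vectors are comparable.

\begin{lem}\label{overlap}
In Lemma~\ref{four}, suppose that $\cos\theta\ge2\sin\theta$ and that all $u_m,v_m$ are non-zero. Let $\tau'$ be the Birkhoff coefficient of the matrix with rows $(|u_m|,|v_m|)$. Then
$$
|\av{u}-\av{v}|\le\gamma(\theta)\big[1-(1-\tau')(\cos\theta-2\sin\theta)\big]\diam c.
$$
\end{lem}

\begin{proof}
Let $P=u/U$, $P'=v/V$, $\mu_m=\min(|P_m|,|P'_m|)$ and $\mu=\sum\mu_m$. By~\cite[Lemma~1.2]{HMP}, which goes back to~\cite{CC}, the probability vectors proportional to $(|u_m|)$ and $(|v_m|)$ are at total variation distance at most $\tau'$. They are dominated by $(|P_m|)$ and $(|P'_m|)$, so $\mu\ge1-\tau'$.

Put $Q_m=\mu_mP_m/|P_m|$ and $R=P-Q$, and define $Q',R'$ likewise. Let $z=\av{R}$ and $z'=\av{R'}$, again using $c_1$ if the weights vanish. Then
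$$
\av{u}-\av{v}=(z-z')\sum_mR_m+\sum_m(Q_m-Q'_m)(c_m-z').
$$
The vectors $UR$ and $VR'$ have coordinates in $\Sigma(\theta)$. So Lemma~\ref{four} bounds $|z-z'|$ and each $|c_m-z'|$ by $\gamma(\theta)\diam c$. All terms of $1=\sum R_m+\sum Q_m$ lie in $U^{-1}\Sigma(\theta)$. Projecting on a ray of this set that contains $\sum R_m$ gives $|\sum R_m|\le1-\mu\cos\theta$. Lastly, $Q_m$ and $Q'_m$ have arguments in $[-\theta,\theta]$, so $\sum|Q_m-Q'_m|\le2\mu\sin\theta$. Adding these estimates proves the lemma.
\end{proof}

For $0<\tau<1$ and $0\le\zeta<\pi/4$, let $\mathcal M(\tau,\zeta)$ be the set of $B\times B$ matrices
$$
\hat T=e^{\ii\zeta}T^++e^{-\ii\zeta}T^-
$$
such that the $2B\times B$ matrix $\binom{T^+}{T^-}$ is strictly positive with Birkhoff coefficient at most $\tau$. For $\zeta=0$, these are the strictly positive matrices with coefficient at most $\tau$. For $\zeta>0$ we have $2T^\pm=\Re\hat T/\cos\zeta\pm\Im\hat T/\sin\zeta$. So in that case $\mathcal M(\tau,\zeta)$ is a complex neighbourhood of every strictly positive $T$ with $\tau(T)<\tau$.

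Here is our main result.

\begin{thm}\label{main}
Let $0<\tau<1$, $\theta>0$ and $\zeta\ge0$, with $\Theta=\theta+2\zeta\le\pi/2$. Define
\begin{equation}\label{Lambda}
\Lambda(\tau,\Theta)=\max_{0\le\psi\le\Theta}\ \frac{2\tau\,G(\Theta,\psi)}{1+\tau^2+(1-\tau^2)\cos\psi}.
\end{equation}
For every $\hat T\in\mathcal M(\tau,\zeta)$, the map $f_{\hat T}$ sends $S(\theta)$ into $S(\Theta)$, and
$$
d_H(f_{\hat T}(x),f_{\hat T}(y))\le\Lambda(\tau,\Theta)\,d_H(x,y),\qquad x,y\in S(\theta).
$$
For every $B\ge4$ and all such $\tau,\theta,\zeta$, no smaller constant works for all of $\mathcal M(\tau,\zeta)$.
\end{thm}

\begin{proof}
The map $w\mapsto(e^{\ii\zeta}w,e^{-\ii\zeta}w)$ is an isometry from $S(\theta)$ into the sector $S(\Theta)$ of dimension $2B$. Following it by the map induced by $\binom{T^+}{T^-}$ gives $f_{\hat T}$. So for the upper bound it suffices to treat a strictly positive rectangular $T$, with $\tau(T)\le\tau$, on $S(\Theta)$. Its image lies in $S(\Theta)$ because the interior of $\Sigma(\Theta)$ is a convex cone.

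Fix columns $i,j$ and scale them as in~(\ref{cols}), which does not affect distances. As in the real theory~\cite{Bi,EN}, we reduce to a $2\times2$ matrix. Namely,
$$
T_{mi}=\alpha_m+k\beta_m,\qquad T_{mj}=k\alpha_m+\beta_m
$$
with $\alpha_m,\beta_m\ge0$. If $\alpha=0$ or $\beta=0$, then $(wT)_i/(wT)_j$ is constant. Otherwise take $u,v$ as in~(\ref{deriv}), and let $z=\sum u_m/\sum v_m$ and $\psi=|\arg z|$. Then $(wT)_i/(wT)_j=(z+k)/(kz+1)$, so
\begin{equation}\label{factor}
\frac d{dt}\log\frac{(wT)_i}{(wT)_j}=\frac{1-k^2}{1+k^2+k(z+1/z)}\,\big(\av{u}-\av{v}\big).
\end{equation}
Since $\cos\psi\ge0$, we have $\Re(z+1/z)\ge2\cos\psi$. The modulus of the fraction on the right is therefore at most
$$
\frac{1-k^2}{1+k^2+2k\cos\psi}=\frac{2\tau}{1+\tau^2+(1-\tau^2)\cos\psi},
$$
with equality if $|z|=1$. Apply Lemma~\ref{four} and integrate over $t$ to get the upper bound.

For sharpness, let $B=4$ and fix $0\le\psi<\Theta$. With $s=(\Theta-\psi)/2$ and $\chi=(\Theta+\psi)/2$, put
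\begin{equation}\label{ext}
T=\operatorname{diag}(\sin\chi,\sin s,\sin s,\sin\chi)
\begin{pmatrix}1&k&k&k\\1&k&k&k\\k&1&1&1\\k&1&1&1\end{pmatrix}.
\end{equation}
Then $\tau(T)=\tau$. Let $J=\operatorname{diag}(1,-1,1,-1)$. At $w=(1,1,1,1)e^{\ii\Theta J/2}$, the first two columns give the extremal $u,v$ of Lemma~\ref{four}. For the extremal $c$, the modulus of~(\ref{factor}) is then the expression maximized in~(\ref{Lambda}).

Now take $\hat T=e^{\ii\zeta'J}T$, with $0\le\zeta'<\zeta$, or with $\zeta'=0$ if $\zeta=0$. The rows of $T^\pm$ can be taken to be positive multiples of those of $T$, so $\hat T\in\mathcal M(\tau,\zeta)$. Differentiate $f_{\hat T}$ in the direction $c$ at the point $(1,1,1,1)e^{\ii\theta'J/2}$ of $S(\theta)$, and let $\theta'\to\theta$, $\zeta'\to\zeta$ from below. By continuity we approach the same expression. Taking the supremum over $\psi$ finishes the case $B=4$.

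For $B>4$, repeat a column, and split a row into equal parts while repeating the corresponding coordinates of $w$ and $c$. This leaves~(\ref{factor}) unchanged.
\end{proof}

\begin{rem}
Since $\Lambda(\tau,\Theta)\to\tau$ as $\Theta\to0$, Theorem~\ref{main} contains~\cite[Theorem~1.3]{HMP}. The proof also gives invariant sectors. For fixed $\psi=|\arg z|$, the identity $(z+k)(k\bar z+1)=k(1+|z|^2)+z+k^2\bar z$ shows that $|\arg\frac{z+k}{kz+1}|$ is largest at $|z|=1$. There it equals $2\arctan(\tau\tan(\psi/2))$. So $f_{\hat T}$ maps $S(\theta)$ into itself when $\tau\tan(\Theta/2)<\tan(\theta/2)$.
\end{rem}

We next determine how large $\delta$ and $r$ can be. Let $K(\tau,\delta,r)$ be the supremum of the $d_H$-Lipschitz constants of $f_{\hat T}$ on $W^\circ_\C(\delta)$. The supremum is over all dimensions, all strictly positive $T$ with $\tau(T)\le\tau$, and all complex $\hat T$ with
$$
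|\hat T_{ij}-T_{ij}|\le rT_{ij}\quad\text{for all }i,j.
$$
These $\hat T$ include the ball of absolute radius $r\min T_{ij}$, which is the type of ball used in~\cite{HMP}.

\begin{thm}\label{root}
Let $0<\tau<1$, $\delta>0$, $r\ge0$ and $h=\delta+r\le1/7$. Then
$$
K(\tau,\delta,r)\le\tau+6h(1-\tau)+h^2.
$$
In particular, $K<1$ if $h\le\frac17\sqrt{1-\tau}$. Moreover, with an absolute implied constant,
\begin{equation}\label{expansion}
K(\tau,\delta,r)=\tau+\tfrac{16}{27}h^2+O\big(h(1-\tau)+h^4\big).
\end{equation}
Thus if $h=C\sqrt{1-\tau}$, with $C$ fixed and $\tau$ close enough to $1$, then $K<1$ for $C<3\sqrt3/4$ and $K>1$ for $C>3\sqrt3/4$.
\end{thm}

\begin{proof}
Apply~(\ref{deriv}) to $x,y\in W_\C^\circ(\delta)$, with $\alpha,\beta$ two columns of $\hat T$. Since $\arcsin\delta+\arcsin r\le\arcsin h$, the coordinates of $u,v$ lie in $\Sigma(\theta)$ for $\theta=2\arcsin h$. We have $\cos\theta-2\sin\theta\ge1-4h-2h^2>0$.

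The matrix with rows $(|u_m|,|v_m|)$ has $\sqrt\phi\ge k\frac{1-r}{1+r}\ge k(1-2h)$. As $1-\tau=2k/(1+k)$, this gives $1-\tau'\ge(1-2h)(1-\tau)$. Also $(1-2h)(1-4h-2h^2)\ge1-6h$. So Lemma~\ref{overlap} yields
$$
K\le\gamma(\theta)\big[1-(1-6h)(1-\tau)\big]\le\tau+6h(1-\tau)+\gamma(\theta)-1.
$$
Here $\theta\le2.01h$, so (\ref{gamma}) gives $\gamma(\theta)\le(1-0.6h^2)^{-1}\le1+h^2$. It also gives $\gamma(\theta)=1+\frac{16}{27}h^2+O(h^4)$. This proves both upper bounds.

For the lower bound, let $\Theta=2\arctan\delta+2\arctan r=2h+O(h^3)$. Take $T$ from~(\ref{ext}) with $\psi=\Theta/3$, and put $\hat T=(I+\ii rJ)T$. For $0<\delta'<\delta$, the vector $\frac14(1,1,1,1)(I+\ii\delta'J)$ is an interior point of $W_\C^\circ(\delta)$. Differentiate there as in the previous proof, and let $\delta'\to\delta$. The denominator in~(\ref{Lambda}) is at most $2$, so $K\ge\tau\gamma(\Theta)$. Together with~(\ref{gamma}), this proves~(\ref{expansion}).

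For $h=C\sqrt{1-\tau}$, it follows that $(1-K)/(1-\tau)\to1-16C^2/27$ as $\tau\to1$.
\end{proof}

\begin{exmp}\label{whole}
Every strictly positive $2\times2$ matrix contracts $d_H$ on all of $\Wp$, by~\cite[Example~1.5]{HMP}. For $B\ge4$ there is a threshold instead:
$$
\tau_*=\frac{1+\sqrt{33}}{4(1+\sqrt3)}=0.617\ldots
$$
Every strictly positive $T$ with $\tau(T)<\tau_*$ is a contraction on $\Wp$. For each $\tau\in(\tau_*,1)$, some $T$ with $\tau(T)=\tau$ increases some distance.

As $\Lambda$ is strictly increasing in $\tau$, we need only check that $\Lambda(\tau_*,\pi/2)=1$. The function $G(\pi/2,\psi)$ is largest at $\pi/6$, and the denominator in~(\ref{Lambda}) decreases in $\psi$. So we may assume $\psi\ge\pi/6$, where $2G=1+\sqrt3\cos\psi+\sin\psi$. The expression in~(\ref{Lambda}) is then at most $1$ exactly when
$$
(\tau^2+\sqrt3\tau-1)\cos\psi+\tau\sin\psi\le1-\tau+\tau^2.
$$
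The number $\tau_*$ solves $(\tau^2+\sqrt3\tau-1)^2+\tau^2=(1-\tau+\tau^2)^2$. So at $\tau_*$ the inequality holds for all $\psi$, with equality at $\psi=0.94\ldots\in[\pi/6,\pi/2]$.
\end{exmp}

\section{Pairwise Poincar\'e Metric}
\label{s2}

Let $\varrho$ be the Poincar\'e distance on the right half-plane $\mathbb H$, with line element $|dz|/\Re z$. For $x,y\in\Wp$, define
$$
d_*(x,y)=\max_{i,j}\varrho(x_i/x_j,\,y_i/y_j).
$$
This metric has compact closed balls, so it is complete. On $W^\circ$ it is the real Hilbert metric. In the coordinate $\log z$ the Poincar\'e density is $1/\cos(\arg z)$, so
\begin{equation}\label{equiv}
d_H\le d_*\ \text{ on }\Wp,\qquad d_*\le d_H/\cos\theta\ \text{ on }S(\theta),\quad\theta<\pi/2.
\end{equation}

Consider the Hermitian forms $F_{pq}(w)=\Re(w_p\bar w_q)$, which are positive on $\Wp$. For Hermitian forms $F,F'$, write $F\preceq F'$ if $F'-F$ is the sum of a positive semidefinite form and a non-negative combination of the $F_{pq}$.

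\begin{lem}\label{forms}
Let $U,V$ be linear forms such that $V$ has no zero on $\Wp$ and $|U|^2\preceq\kappa^2|V|^2$, where $0\le\kappa<1$. Then $h=(V+U)/(V-U)$ maps $\Wp$ into $\mathbb H$, and $\varrho(h(x),h(y))\le\kappa\,d_*(x,y)$.
\end{lem}

\begin{proof}
Fix $x,y$ and let $C=\cosh(d_*(x,y)/2)$. Write $F(x,y)$ for the sesquilinear form associated with $F$. By Cauchy--Schwarz, the forms with
$$
F(x)\ge0,\qquad F(y)\ge0,\qquad |F(x,y)|\le C\sqrt{F(x)F(y)}
$$
make up a convex cone that contains all positive semidefinite forms. This cone also contains each $F_{pq}$, because
$$
\cosh\frac{\varrho(z,z')}2=\frac{|z+\bar z'|}{2\sqrt{\Re z\,\Re z'}}.
$$
Hence it contains $F=\lambda^2|V|^2-|U|^2$ for every $\lambda\in(\kappa,1)$. This $F$ is positive on $\Wp$, so $a=U(x)/V(x)$ and $b=U(y)/V(y)$ lie in the open disc of radius $\lambda$, and
$$
\frac{|\lambda^2-a\bar b|}{\sqrt{(\lambda^2-|a|^2)(\lambda^2-|b|^2)}}\le C.
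$$
This says that the Poincar\'e distance from $a$ to $b$ in that disc is at most $d_*(x,y)$. Inclusion in the unit disc is $\lambda$-Lipschitz for the Poincar\'e distances, and $a\mapsto(1+a)/(1-a)$ is an isometry from the unit disc to $\mathbb H$. Let $\lambda\to\kappa$.
\end{proof}

\begin{thm}\label{global}
Let $\hat T$ be a complex, possibly rectangular, matrix. Suppose that $T=\Re\hat T$ is strictly positive, $\tau(T)\le\tau$, and $|\Im\hat T|\le\sigma T$ entrywise. If
$$
\kappa=\tau+\sigma\sqrt{2(1+\tau^2)}<1,
$$
then $f_{\hat T}$ maps $\Wp$ into $\Wp$, and
$$
d_*(f_{\hat T}(x),f_{\hat T}(y))\le\kappa\,d_*(x,y),\qquad x,y\in\Wp.
$$
In particular, the $d_*$-Lipschitz constant of a strictly positive $T$ on $\Wp$ is exactly $\tau(T)$.
\end{thm}

\begin{proof}
Put $\eta=\sigma\sqrt{(1+\tau^2)/2}$, so that $\kappa=\tau+2\eta$. Fix columns $i,j$ of $\hat T$, scaled so that~(\ref{cols}) holds, and let $t_m=T_{mi}+T_{mj}$. Then $|T_{mi}-T_{mj}|\le\tau t_m$, and
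$$
2(\Im\hat T_{mi})^2+2(\Im\hat T_{mj})^2\le2\sigma^2(T_{mi}^2+T_{mj}^2)\le2\eta^2t_m^2.
$$
So there are real $a_m,b_m,c_m$ with $|a_m|\le1$ and $b_m^2+c_m^2\le2$ such that
$$
\hat T_{mi}+\hat T_{mj}=t_m(1+\ii\eta b_m),\qquad
\hat T_{mi}-\hat T_{mj}=t_m(\tau a_m+\ii\eta c_m).
$$
Define the linear forms $Y=\sum t_mw_m$ and $Y_a=\sum t_ma_mw_m$, and similarly $Y_b,Y_c$. Then $(w\hat T)_i/(w\hat T)_j=(V+U)/(V-U)$, where
$$
V=Y+\ii\eta Y_b,\qquad U=\tau Y_a+\ii\eta Y_c.
$$
We have $|Y_a|^2=\sum_{p,q}t_pt_qa_pa_qF_{pq}$, and likewise for $Y,Y_b,Y_c$. Since $a_pa_q\le1$ and $b_pb_q+c_pc_q\le2$,
$$
|Y_a|^2\preceq|Y|^2,\qquad |Y_b|^2+|Y_c|^2\preceq2|Y|^2.
$$
By Cauchy--Schwarz, at every complex vector,
$$
|U|^2\le(\tau+\eta)\big(\tau|Y_a|^2+\eta|Y_c|^2\big),\qquad
|Y|^2\le\frac{|V|^2}{1-\eta}+\eta|Y_b|^2.
$$
In particular, $|V|^2\ge(1-\eta)(1-2\eta)|Y|^2>0$ on $\Wp$. Combining the four relations and using $\kappa<1$, we get
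\begin{align*}
|U|^2&\preceq(\tau+\eta)\big(\kappa|Y|^2-\eta|Y_b|^2\big)
\preceq(\tau+\eta)\,\kappa\,\big(|Y|^2-\eta|Y_b|^2\big)\\
&\preceq\frac{\kappa-\eta}{1-\eta}\,\kappa|V|^2\preceq\kappa^2|V|^2.
\end{align*}
Lemma~\ref{forms} now gives the bound. For $\sigma=0$, Birkhoff's theorem shows that $\tau(T)$ cannot be improved even on $W^\circ$.
\end{proof}

By~(\ref{equiv}), a product of $n$ such matrices has $d_H$-Lipschitz constant at most $\kappa^n/\cos\theta$ on $S(\theta)$, for $\theta<\pi/2$. So the expansion in Example~\ref{whole} does not accumulate.

\begin{exmp}\label{edge}
With $k=(1-\tau)/(1+\tau)$, the condition $\kappa<1$ reads $\sigma<k/\sqrt{1+k^2}$. Consider
$$
\hat T=\begin{pmatrix}1+\ii\sigma&k\\k&1-\ii\sigma\end{pmatrix},
$$
a transfer matrix of the Ising chain in an imaginary field~\cite{LY}. Its eigenvalues $1\pm\sqrt{k^2-\sigma^2}$ have equal moduli when $\sigma\ge k$. Then $f_{\hat T}$ has no attracting fixed point, so it cannot contract $\Wp$ into itself. Thus the range of $\sigma$ in Theorem~\ref{global} is optimal up to the factor $\sqrt{1+k^2}$, which tends to $1$ as $\tau\to1$.
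\end{exmp}

\begin{rem}\label{compare}
Up to scalars, $\Wp$ is the interior of Rugh's complexification of the positive orthant~\cite{Ru}. His description of that cone by pairs of real vectors is the model for the splittings in Section~\ref{s1}. Dubois~\cite{Du} defined an explicit metric on it, different from $d_H$ and $d_*$. He used Poincar\'e distances between ratios of coordinates to estimate diameters in his metric.

Suppose that, for some $\vartheta\in(0,1)$, every $2\times2$ submatrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ of a square matrix $\hat T$, with repeated indices allowed, satisfies
\begin{equation}\label{Dubois}
|ad-bc|<\vartheta\,\Re(a\bar d+b\bar c).
\end{equation}
Put $D=\log\frac{1+\vartheta}{1-\vartheta}$. Then $f_{\hat T}$ maps $\Wp$ into itself and contracts Dubois's metric by $\tanh(9D/4)$. The leading eigenvalue $\lambda_1$ is simple, its eigenvector lies in $\Wp$, and the other eigenvalues satisfy $|\lambda/\lambda_1|\le\tanh(9D/4)$. See~\cite[Theorem~1.1]{Du} and~\cite[Theorems~2.9 and~2.10]{DR}.

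Condition~(\ref{Dubois}) forces $|ad/bc|\le e^D$. So for the matrices of Theorem~\ref{global}, with $\tau=\tau(\Re\hat T)$ near $1$, this factor is within $O((1-\tau)^9)$ of $1$. By comparison, $1-\kappa\ge(1-\tau)/2$ whenever $\sigma\le(1-\tau)/4$. On the other hand, (\ref{Dubois}) includes matrices not covered by Theorem~\ref{global}, and~\cite{Ru,DR} treat Banach spaces.
\end{rem}

In~\cite[Remarks~2.12]{DR} it is left open whether the number $9$ is optimal for the eigenvalue bound. For matrices it is not. The proof dilates a holomorphic map, in the spirit of Earle and Hamilton~\cite{EH}. We do not claim that $6$ is optimal.

\begin{prop}
Under~(\ref{Dubois}), $f_{\hat T}$ contracts the infinitesimal Kobayashi metric of $\Wp$ by the factor $\tanh(6D/4)$. Every eigenvalue $\lambda\ne\lambda_1$ satisfies $|\lambda/\lambda_1|\le\tanh(6D/4)$.
\end{prop}

\begin{proof}
Logarithmic coordinates identify $\Wp$ with the set of $\xi\in\C^B/\C(1,\dots,1)$ on which all the affine functions $\ell_{ij}(\xi)=\pi/2-\Im(\xi_i-\xi_j)$ are positive. Dubois showed, in the proof of~\cite[Theorem~3.6]{Du}, that the range of $(w\hat T)_i/(w\hat T)_j$ on $\Wp$ has $\varrho$-diameter at most $3D$. The function $\pi/2-\arg z$ is positive and harmonic on $\mathbb H$. By Harnack's inequality, any two values of $\ell_{ij}\circ f_{\hat T}$ have ratio at most $e^{3D}$.

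Let $g$ be a holomorphic map from the unit disc to $\Wp$, let $h=f_{\hat T}\circ g$, and let $N>e^{3D}$. In logarithmic coordinates put
$$
\tilde h(t)=\frac{Nh(t)-h(-t)}{N-1}.
$$
Every $\ell_{ij}\circ\tilde h$ is positive, so $\tilde h$ maps into $\Wp$. Also $\tilde h(0)=h(0)$ and $\tilde h'(0)=\frac{N+1}{N-1}h'(0)$. By the definition of the Kobayashi metric, $f_{\hat T}$ contracts it by $\frac{N-1}{N+1}$. Now let $N\to e^{3D}$.

This metric is non-degenerate, since the ratios $w_i/w_j$ embed $\Wp$ in a product of half-planes. The derivative of $f_{\hat T}$ at the leading eigenvector has eigenvalues $\lambda/\lambda_1$, and the second claim follows.
\end{proof}

\section{Explicit Domain of Analyticity of Entropy Rate}
\label{s3}

\subsection{Background}

Let $Y$ be a stationary Markov chain on $\{1,\dots,B\}$ with strictly positive transition matrix $\Delta$. Let $\Phi$ map the states onto a finite alphabet, and let $Z=\Phi(Y)$. Its entropy rate is $H(Z)=\lim_nH(Z_n\mid Z_1^{n-1})$.

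Han and Marcus~\cite{HM} proved that $H(Z)$ is real analytic in $\Delta$. They complexified Blackwell's recursion~\cite{Bl} and summed the differences of successive conditional entropies. We follow that scheme, with Theorem~\ref{global} supplying the contraction. Since that theorem holds on all of $\Wp$, we do not have to keep complex orbits near real ones, as the conditions in~\cite{HMP} do.

For $C>0$, let $\mathcal U_C$ be the set of complex $B\times B$ matrices $\Delta$ with row sums $1$ such that, for all $i,j$,
$$
\Re\Delta_{ij}>0,\qquad |\Im\Delta_{ij}|<C\,\big(1-\tau(\Re\Delta)\big)\Re\Delta_{ij}.
$$
This is a domain in the affine space of matrices with row sums $1$. It contains every strictly positive stochastic matrix.

\subsection{Holomorphic Extension}

\begin{thm}\label{entropy}
For every $B$ and $\Phi$, the entropy rate extends holomorphically to $\mathcal U_{1/2}$. For $B=3$ and $\Phi(1)=\Phi(2)\ne\Phi(3)$, it does not extend holomorphically to $\mathcal U_C$ for any $C>1/2$.
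\end{thm}

\begin{proof}
Let $\Delta\in\mathcal U_{1/2}$, $\tau=\tau(\Re\Delta)$ and $\sigma=(1-\tau)/2$. Since $\sqrt{(1+\tau^2)/2}\le1-(1-\tau^2)/4$, Theorem~\ref{global} applies with $\kappa\le1-\sigma^2$. Therefore
\begin{equation}\label{rate}
\kappa\sqrt{1+\sigma^2}<1.
\end{equation}
The iterates of $w\mapsto w\Delta$, started at the uniform vector, converge to a fixed point $\pi\in\Wp$. The convergence is locally uniform in $\Delta$, so $\pi$ is holomorphic in $\Delta$.

For a symbol $a$ and $w\in\Wp$, put
$$
r_a(w)=\sum_{\Phi(m)=a}w_m,\qquad g_a(w)_j=\frac1{r_a(w)}\sum_{\Phi(m)=a}w_m\Delta_{mj}.
$$
We have $\Re r_a(w)=\sum_{\Phi(m)=a}\sum_n\Re(w_m\bar w_n)>0$, so the principal logarithm of $r_a$ is defined. By~(\ref{deriv}), Lemma~\ref{four} and~(\ref{equiv}), it is $d_*$-Lipschitz with constant $\gamma(\pi/2)=3/2$. Deleting coordinates does not increase $d_*$, and deleting rows does not increase the Birkhoff coefficient. Hence each $g_a$ is a $\kappa$-contraction of $(\Wp,d_*)$ into itself.

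Define
\begin{gather*}
p(z_1^n)=\sum_{\Phi(y_1^n)=z_1^n}\pi_{y_1}\Delta_{y_1y_2}\cdots\Delta_{y_{n-1}y_n},\\
\ell(z_1^n)=\log r_{z_n}\big(g_{z_{n-1}}\circ\cdots\circ g_{z_1}(\pi)\big),\qquad
H_n=-\sum_{z_1^n}p(z_1^n)\ell(z_1^n).
\end{gather*}
Each $H_n$ is holomorphic on $\mathcal U_{1/2}$, and for real $\Delta$ it equals $H(Z_n\mid Z_1^{n-1})$. Since $\pi\Delta=\pi$, we have $\sum_{z_0}p(z_0^n)=p(z_1^n)$. Thus
$$
H_n-H_{n+1}=\sum_{z_0^n}p(z_0^n)\big(\ell(z_0^n)-\ell(z_1^n)\big).
$$
The contraction property gives
$$
|\ell(z_0^n)-\ell(z_1^n)|\le\tfrac32\kappa^{n-1}\max_ad_*(g_a(\pi),\pi).
$$
Also $\sum_j|\Delta_{ij}|\le\sqrt{1+\sigma^2}$, so $\sum|p(z_0^n)|\le(1+\sigma^2)^{n/2}\sum_i|\pi_i|$. By~(\ref{rate}), $H_n$ converges locally uniformly on $\mathcal U_{1/2}$. This proves the first claim.

For the second claim, we place the matrix of Example~\ref{edge} inside a chain with an unambiguous symbol, a class studied in~\cite{HM}. Given $C>1/2$, choose $k\in(0,1)$ with $(1+k)/(1-k)<2C$. Put
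$$
\Delta(t)=\frac12\begin{pmatrix}
1+\ii t&k&1-k-\ii t\\
k&1-\ii t&1-k+\ii t\\
\frac{1+k}2&\frac{1+k}2&1-k
\end{pmatrix}.
$$
We have $\phi(\Delta(0))=k^2$, so $1-\tau(\Delta(0))=2k/(1+k)$. Hence $\Delta(t)\in\mathcal U_C$ for all $t\in[0,k]$. We show that there is a singularity at $t=k$.

For small imaginary $t$, the matrix $\Delta(t)$ is stochastic and $Z$ is a renewal process. If $q_n$ is the probability that the return time to state $3$ is $n$, the standard formula for the entropy rate of a renewal process reads
\begin{equation}\label{renewal}
H(Z)\sum_{n\ge1}nq_n=-\sum_{n\ge1}q_n\log q_n.
\end{equation}
Here $q_1=(1-k)/2$ and $q_2=(1-k^2)/4$. Let $\omega=\sqrt{k^2-t^2}$. The upper left $2\times2$ block of $\Delta(t)$ is $M=(I+N)/2$, where $N^2=\omega^2I$. For $n\ge0$, the number $q_{n+3}$ is $(1+k)/4$ times the sum of the entries of $M^{n+1}(I-M)=\frac14(1-\omega^2)M^n$. This gives $q_{n+3}=A_n(1-R_n)$, with
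$$
A_n=\frac{(1+k)(1-\omega^2)(k+\omega)(1+\omega)^n}{2^{n+4}\,\omega},\qquad
R_n=\frac{(k-\omega)(1-\omega)^n}{(k+\omega)(1+\omega)^n}.
$$

Let $\Omega=\{\omega:\Re\omega\ge0,\ 0<|\omega|<1\}$. On $\Omega$ we have $|R_n|\le1$, with strict inequality in the interior. Define $\log q_{n+3}$ using the principal logarithm of each factor above, with $0\log0=0$. The function $(1-R)\log(1-R)$ is continuous on $|R|\le1$, and $|1+\omega|<2$. So the series
$$
F(\omega)=\sum_{n\ge3}q_n\log q_n
$$
converges uniformly on compact subsets of $\Omega$. Thus $F$ is continuous on $\Omega$, holomorphic in its interior, and real on $(0,1)$.

Suppose that $H(Z)$ extends to $\mathcal U_C$. The sum $\sum nq_n$ is holomorphic in $t$ near $[0,k]$, because $M$ has spectral radius less than $1$ there. By~(\ref{renewal}) and analytic continuation along $[0,k)$, the function $F(\sqrt{k^2-t^2})$ extends holomorphically to a neighbourhood of $t=k$. So near $\omega=0$, $F$ agrees with a holomorphic function of $\omega^2$ that has real Taylor coefficients. It follows that $F(\ii y)$ is real for all small $y>0$.

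Now compute $F(\ii y)$ directly. Put $\beta=\arctan y$ and $\varphi_n=\arctan(y/k)+n\beta$. Then $\Im\log A_n=\varphi_n-\pi/2$ and $R_n=e^{-2\ii\varphi_n}$. Hence $q_{n+3}=2|A_n|\sin\varphi_n$, and $\Im\log q_{n+3}=\pi\lfloor\varphi_n/\pi\rfloor$ whenever $q_{n+3}\ne0$. For a large integer $L$, choose $y$ so that $\varphi_L=\pi$. Then
$$
\Im F(\ii y)=-2\pi|A_L|\sum_{m\ge1}\Big(\frac{\sqrt{1+y^2}}2\Big)^m\big(1+\lfloor m\beta/\pi\rfloor\big)\sin m\beta.
$$
As $L\to\infty$ we have $y\to0$. By dominated convergence, the sum divided by $\beta$ tends to $\sum m2^{-m}=2$. So $\Im F(\ii y)\ne0$ for arbitrarily small $y$, a contradiction.
\end{proof}

\subsection{Example: the Binary Symmetric Channel}

Let a binary Markov chain with strictly positive transition matrix $\Pi$ be observed through a binary symmetric channel with crossover probability $\varepsilon$. The hidden state is the pair (input, noise), and
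$$
\Delta_{(y,e),(y',e')}=\Pi_{yy'}\,\varepsilon^{e'}(1-\varepsilon)^{1-e'}.
$$
For complex $\varepsilon$ with $0<\Re\varepsilon<1$ we have $\tau(\Re\Delta)=\tau(\Pi)$. By Theorem~\ref{entropy}, the entropy rate is holomorphic on the rhombus
$$
|\Im\varepsilon|<\tfrac12\big(1-\tau(\Pi)\big)\min(\Re\varepsilon,\,1-\Re\varepsilon).
$$
If both diagonal entries of $\Pi$ equal $p\in(1/2,1)$, then $\tau(\Pi)=2p-1$. The Taylor series at $\varepsilon_0\in(0,1/2]$ then has radius of convergence at least
$$
\frac{\varepsilon_0(1-p)}{\sqrt{1+(1-p)^2}}.
$$

The case $\varepsilon_0=0.4$ is studied numerically in~\cite[Section~2.2]{HMP}. There the explicit conditions $(1''')$ and $(3''')$ require a number $\rho$ with $2p-1\le\rho\le2(1-p)/(3p)$, so they have no solution for $p>2/3$. Our bound is $0.126\ldots$ at $p=2/3$, and it is positive for every $p<1$.

\end{document}
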